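# Trading Centers for Communication in Distributed $k$-Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $(k,z)$-center/median/means problems on data split arbitrarily among $m\ge2$ machines. Guo and Li showed that an approximation with $k$ centers and exactly $z$ outliers needs $\Omega(z)$ bits of communication, and avoided this cost by discarding $(1+\epsilon)z$ points. We ask how far the communication can be reduced if the algorithm may open $K$ centers, where $k\le K\le mk$. Let $j=mk-K$. With exactly $z$ outliers, we show that the communication complexity of $O(1)$-approximation is, up to logarithmic factors,

$$mk+\frac zK\Big\lceil \frac jm\Big\rceil\ \text{ (randomized)}\qquad\text{and}\qquad mk+\frac zm\Big\lceil \frac jk\Big\rceil\ \text{ (deterministic)}.$$

Thus the linear dependence on $z$ disappears with $mk$ centers, but not with $mk-1$. We also determine the complexity with any number of extra outliers, for deterministic algorithms with every $K$ and for randomized algorithms with $K\ge64k$. In particular, when $z\ge km/\epsilon$, a deterministic algorithm with $(1+\epsilon)z$ outliers needs $\Omega(km/\epsilon)$ bits even with $mk/2$ centers, matching the main term in the bound of Guo and Li. With randomness and $64k$ centers, $\tilde O(mk+k/\epsilon)$ words suffice. The algorithms work in general metrics in $O(1)$ rounds. The lower bounds hold on the real line, for any approximation ratio and any number of rounds.

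## 1 Introduction

In clustering with outliers, we look for $k$ centers that serve all but $z$ of the input points. When the data is noisy and distributed, $z$ can be far larger than both $k$ and the number $m$ of machines. The dependence on $z$ then decides whether an algorithm is communication-efficient.

Guo and Li [9] proved that $\Omega(z)$ bits are needed if the output must have $k$ centers and $z$ outliers. They then relaxed the second constraint, and gave an algorithm for $(k,z)$-center with $(1+\epsilon)z$ outliers whose communication cost is essentially $km/\epsilon$.

One could relax the first constraint instead. This is attractive when data is expensive to collect, since an extra center throws no data away. Moreover, the hard instance of [9] is defeated by a single extra center. This leads to the following question.

*How many centers are needed to remove the dependence on $z$ without discarding extra points? More generally, how much communication do extra centers and extra outliers save?*

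We show that the answer to the first question is exactly $mk$, the number obtained by letting each machine keep its own $k$ centers. Below this threshold we find the tradeoff up to logarithmic factors.

### 1.1 Formulation of Problems

The input is a multi-set $P$ of $n$ points in a metric space with distance $d$, and integers $k\ge 1$ and $0\le z<n$. Nonzero distances within $P$ lie in $[1,\Delta]$, where $\Delta\ge 2$. Fix $\ell\in\{\infty,1,2\}$, for center, median and means respectively. Let $\mathrm{cost}_{z'}(C)$ be the $\ell$-norm of the $n-z'$ smallest distances $d(p,C)$, $p\in P$; it is $0$ if $z'\ge n$. For means this is the square root of the usual objective, which only affects constants. Let $\mathrm{OPT}$ be the minimum of $\mathrm{cost}_z(C)$ over sets $C$ of at most $k$ centers.

**Tri-Criteria Approximation.** For integers $K\ge k$ and $t\ge0$, an *$(\alpha,K,t)$-solution* is a set $C$ of at most $K$ centers with $\mathrm{cost}_{z+t}(C)\le\alpha\cdot\mathrm{OPT}$. The setting of [9] is $K=k$ and $t=\epsilon z$.

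**Distributed Clustering.** Machine $i\in[m]$ holds $P_i$, where $P_1,\dots,P_m$ is an arbitrary partition of $P$. Machines communicate only with a coordinator, which has no data and must output $C$. All parties know the numerical parameters, and every machine sends at least one bit. The cost is the worst-case total communication. A word has $O(\log(mn\Delta))$ bits. A point takes $O(1)$ words, and distances can be computed from these descriptions. Randomized algorithms must succeed with probability $2/3$; the lower bounds allow public coins.

### 1.2 Prior Work

In the centralized setting, $O(1)$-approximations with $k$ centers and $z$ outliers are known for all three objectives [3, 13]. Guha, Li and Zhang [8] gave distributed algorithms with communication $\tilde O(mk+z)$; see also [4]. With $(1+\epsilon)z$ outliers, Guo and Li [9] state a cost of $O(km/\epsilon+m\log\Delta/\epsilon)$ words for $(k,z)$-center. Grunau and Rozhoň [7] obtained a polynomial-time $O(1)$-approximation for $(k,z)$-means with cost $\tilde O(km/\epsilon)$.

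Chen, Sun, Woodruff and Zhang [5] proved an $\Omega(mk)$ lower bound, which extends to algorithms with a constant factor more centers. Bounds of $\Omega(z)$ and $\Omega(mk+z)$ for $k$ centers and $z$ outliers appear in [9] and [1]. These results do not give the dependence on $K$, or a bound in which $mk$ and $1/\epsilon$ multiply.

Our hard instances are many-item search versions of multiparty set disjointness. Its randomized complexity was settled by Gronemeier [6] and Jayram [11], building on [2]. Kamath, Price and Woodruff [12] showed that determinism is much more expensive when one hidden item is held by a constant fraction of the players.

### 1.3 Our Contributions

Throughout, $m\ge2$, $k\le K\le mk$ and $j=mk-K$. For $j\ge1$ define

$$F_{\rm det}=mk+\frac zm\Big\lceil\frac jk\Big\rceil\frac{j}{j+t},\qquad F_{\rm rand}=mk+\frac{z\lceil j/m\rceil}{K+t\cdot mk/j}.$$

For $j=0$, both equal $mk$. The following theorems hold for each of the three objectives.

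**Theorem 1.1.** *There is a deterministic $O(1)$-round algorithm that finds an $(O(1),K,t)$-solution in any metric with $\tilde O(F_{\rm det})$ words. For every finite $\alpha$, every deterministic algorithm that finds an $(\alpha,K,t)$-solution needs $\Omega(F_{\rm det})$ bits.*

**Theorem 1.2.** *If $t=0$ or $K\ge64k$, there is a randomized $O(1)$-round algorithm that finds an $(O(1),K,t)$-solution in any metric with $\tilde O(F_{\rm rand})$ words. For all $K$ and $t$ and every finite $\alpha$, every randomized algorithm that finds an $(\alpha,K,t)$-solution needs $\Omega(F_{\rm rand})$ bits.*

The lower bounds allow any number of rounds. Their instances lie on the line and have $n,\Delta\le\mathrm{poly}(m,k,z,t)$. The table lists special cases, up to logarithmic factors, with $0<\epsilon\le1$.

| Centers | Outliers | Deterministic | Randomized |
|---|---|---|---|
| $K\le mk/2$ | $z$ | $mk+z$ | $mk+zk/K$ |
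| $K=mk-1$ | $z$ | $mk+z/m$ | $mk+z/(mk)$ |
| $K=mk$ | $z$ | $mk$ | $mk$ |
| $K\le mk/2$ | $(1+\epsilon)z$ | $mk+\min\{z,km/\epsilon\}$ | $mk+\frac{zk}{K+\epsilon z}$, if $K\ge64k$ |

So up to $mk/2$ centers, extra centers save a deterministic algorithm nothing beyond logarithmic factors. For a randomized algorithm with $64k\le K\le mk/2$, an extra center is worth about as much as an extra outlier.

We sketch the ideas. The hard instances hide $k$ locations that are shared by many machines among many private locations. An algorithm that finds no shared location has to pay for one center per machine and cluster. The deterministic algorithm saves $j$ centers by merging the $\lceil j/k\rceil+1$ machines that have the fewest local outliers. The randomized algorithm samples the local outliers. Near the threshold it looks for only $O(\lceil j/m\rceil)$ dense balls, since each of them pays for $\Omega(m)$ local centers.

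**Organization.** Section 2 proves the lower bounds, except for the $\Omega(mk)$ term, which is in Appendix A. Sections 3 and 4 give the deterministic and randomized algorithms.

**Notations.** We write $\mathrm{ball}_Q(x,L)=\{p\in Q:d(p,x)\le L\}$, and omit $Q$ when $Q=P$. Let $\mathbb L=\{0,1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}\}$. The notation $\tilde O$ hides powers of $\log(mn\Delta)$. We read $x^{1/\infty}$ as $1$. Entropy and information are measured in nats.

## 2 Lower Bounds

Assume $j\ge1$. A deterministic algorithm that uses $b$ bits has at most $2^b$ transcripts. The transcript determines the output, and the inputs that produce a given transcript form a product set over the machines.

### 2.1 The Hard Instances

Let $w$ and $T$ be positive integers with $z\ge2mkw$. Put $s=\lfloor z/(mw)\rfloor\ge2k$ and $N=16m^2s^2$. Identify the *locations* $(a,y)\in[s]\times[N]$ with distinct integers, and call $a$ the *block* of $(a,y)$.

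Machine $i$ receives a vector $X_i\in[N]^s$, and holds $w$ points at $(a,X_{ia})$ for each block $a$. Machine 1 also holds $z+wT-msw$ fixed padding points at distinct further integers. Thus $n=z+wT$, and the following claim is immediate.

**Claim 2.1.** *If some $k$ locations hold at least $wT$ points, then $\mathrm{OPT}=0$, and a correct output has at least $wT-t$ points at its centers.*

A *collision* is a location held by two machines. For uniformly random vectors, a collision occurs with probability at most $sm^2/N\le1/6$.

### 2.2 Deterministic Algorithms

**Lemma 2.2.** *Let $w=\lfloor2t/j\rfloor+1$ and suppose $z\ge2mkw$. A deterministic algorithm using $b$ bits satisfies $b+3mk\ge z\lceil j/k\rceil/(56mw)$.*

*Proof.* Take $T=mk-\lfloor j/2\rfloor$, so that $w(T-K)\ge wj/2>t$.

Label each input by its transcript and by $(h_1,\dots,h_m)$, where $h_i$ is the number of blocks $a$ for which $(a,X_{ia})$ is an output center. On a collision-free input, $\sum_ih_i$ plus the number of padding points that are centers is at most $K$. So collision-free inputs have at most $2^b\binom{K+m}m\le2^{b+2mk}$ labels, and one of these labels is shared by at least a $2^{-b-2mk-1}$ fraction of all inputs.

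The set of all inputs with this label is a product $R_1\times\dots\times R_m$. On each of them, at most $wK<wT-t$ points lie at centers. By Claim 2.1,

$$\text{no input in this product has $wT$ points at $k$ locations.}\tag{1}$$

We now shrink the sets $R_i$ in $k$ steps. Each step fixes the value of a new block on most machines. If $e_i$ blocks have been fixed on machine $i$, put

$$\Phi=\sum_i\ln\big(N^{s-e_i}/|R_i|\big).$$

Initially $\Phi\le(b+2mk+1)\ln2$. Each step will increase $\Phi$ by at most $m\ln2$, so $\Phi\le b+3mk$ throughout.

Let $\mu_{ia}$ be the law of coordinate $a$ of a uniform element of the current $R_i$. By subadditivity of entropy,

$$\sum_i\sum_{a\text{ unused}}\big(\ln N-H(\mu_{ia})\big)\le\Phi.$$

Say that machine $i$ *rejects* $(a,y)$ if $\mu_{ia}(y)<1/(2N)$. For uniform $y$ we have $\ln N-H(\mu_{ia})=\mathbb E_y\,\psi(N\mu_{ia}(y))$, where $\psi(x)=x\ln x-x+1$. The function $\psi$ is nonnegative and exceeds $1/7$ on $[0,1/2]$. At least $s/2$ blocks are unused, so a random location in an unused block is rejected by at most $14\Phi/s$ machines on average.

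Choose such a location $(a,y)$ that is rejected by at most $\kappa=\lfloor14(b+3mk)/s\rfloor$ machines. On every other machine, restrict $R_i$ to $X_{ia}=y$. This raises that machine's term of $\Phi$ by at most $\ln2$, as promised.

After $k$ steps, the remaining product is nonempty, and each input in it has at least $wk(m-\kappa)$ points at the $k$ chosen locations. By (1), $k\kappa>j/2$. Since $\kappa$ is an integer, $\kappa\ge\lceil j/k\rceil/2$. The lemma follows from $s\ge z/(2mw)$. ∎

We have $w\le2(j+t)/j$. If $z<2mkw$, the right side in Lemma 2.2 is $O(mk)$. Together with Appendix A, this proves the lower bound in Theorem 1.1.

### 2.3 Randomized Algorithms

We use an inequality of Jayram [11], and include its short proof.

**Lemma 2.3 ([11]).** *For each $F\subseteq[m]$, let $\mu_F(\pi)=\prod_{i\in F}p'_i(\pi)\prod_{i\notin F}p_i(\pi)$ be a probability distribution, where all factors are nonnegative. Let $v_F=\sqrt{\mu_F}$ and $\varphi(F)=\|v_F-v_\emptyset\|_2^2$. Then $\varphi(F)\le4\sum_{i\in F}\varphi(\{i\})$.*

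*Proof.* For disjoint $A,B$, the product form gives $\langle v_A,v_B\rangle=\langle v_\emptyset,v_{A\cup B}\rangle$. Hence $\varphi(A\cup B)=\|v_A-v_B\|^2$. For a partition of $F$ into $q=2^h\ge 2$ possibly empty parts,

$$\sum_{a<a'}\varphi(A_a\cup A_{a'})=\sum_{a<a'}\|v_{A_a}-v_{A_{a'}}\|^2\le q\sum_a\varphi(A_a).$$

A random perfect matching of the parts contains each pair with probability $1/(q-1)$. So we can merge the parts in pairs while multiplying $\sum\varphi$ by at most $q/(q-1)$. Start from singletons and repeat. The total factor is at most $\prod_{h\ge1}(1-2^{-h})^{-1}<4$. ∎

**Lemma 2.4.** *Let $2\le f\le m$ and $w\ge1$ be integers with $g:=\big\lceil\frac{fk-K-t/w}{f-1}\big\rceil\ge1$, and suppose $z\ge2mkw$. A randomized algorithm needs at least $gz/(128kfw)$ bits.*

*Proof.* Take $T=fk$. Start with uniform vectors, and choose distinct random blocks $a_1,\dots,a_k$. For each $h\in[k]$, choose a uniform $y_h\in[N]$ and a uniform $f$-subset $F_h\subseteq[m]$. Then *plant* $(a_h,y_h)$ by setting $X_{ia_h}=y_h$ for all $i\in F_h$. Fix the coins of the algorithm so that it succeeds with probability $2/3$ on this distribution. Let $b$ be its cost, $\Pi$ its transcript and $C$ its output.

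With probability at least $5/6$, the only collisions are the planted ones. In that case an output containing $g'$ planted locations has at most $w(K+g'(f-1))$ points at its centers. By Claim 2.1, a correct output has $g'\ge g$. Thus, by symmetry among the plantings,

$$k\cdot\Pr[(a_k,y_k)\in C]\ge g/2.\tag{2}$$

Condition on the first $k-1$ plantings, and consider the *null* experiment in which the last planting is omitted. All entries in the $s-k+1\ge s/2$ unused blocks are then independent and uniform. Hence, in the null experiment,

$$\sum_i\sum_{a\text{ unused}}I(X_{ia};\Pi)\le H(\Pi)\le b.$$

For fixed $(a,y)$, let $\mu_F$ be the law of $\Pi$ when $(a,y)$ is planted on $F$. The machines' inputs are independent, so these laws have the form required by Lemma 2.3. Since $\sum(\sqrt\mu-\sqrt{\mu'})^2\le \mathrm{KL}(\mu\|\mu')$, we have $\mathbb E_y\,\varphi(\{i\})\le I(X_{ia};\Pi)$. Averaging Lemma 2.3 over $(a_k,y_k,F_k)$ gives

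$$\mathbb E\,\varphi(F_k)\le4\cdot\frac fm\cdot\frac{2b}s.$$

For any event $E$, the triangle inequality gives $\sqrt{\mu_F(E)}\le\sqrt{\mu_\emptyset(E)}+\sqrt{\varphi(F)}$. So $\mu_F(E)\le2\mu_\emptyset(E)+2\varphi(F)$. Apply this to the event $(a_k,y_k)\in C$. Its null probability is at most $K/N$ on average, since $y_k$ is then independent of $C$. With (2),

$$\frac g2\le\frac{2kK}N+\frac{16kfb}{ms}\le\frac18+\frac{16kfb}{ms}.$$

Therefore $b\ge gms/(64kf)\ge gz/(128kfw)$. ∎

Since $g\le k$, the bound of Lemma 2.4 is $O(mk)$ when $z<2mkw$. So by Appendix A, the bound $\Omega(gz/(kfw))$ holds for all $z$. It remains to choose $f$ and $w$.

- If $2(K+t)\le mk$, take $w=1$ and $f=\lceil2(K+t)/k\rceil$. Then $g\ge k/2$, and the bound is $\Omega(zk/(K+t))$. This suffices because $\lceil j/m\rceil\le k$ and $mk/j\ge1$.
- Otherwise take $f=m$ and $w=\lfloor2t/j\rfloor+1$. Then $g\ge\lceil j/m\rceil/2$ and $kfw\le mk+2t\cdot mk/j\le4(K+t\cdot mk/j)$.

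This proves the lower bound in Theorem 1.2.

## 3 The Deterministic Algorithm

Let $\mathsf{solve}(Q,k',z')$ be a centralized algorithm that returns at most $k'$ centers from $Q$. Its cost with $z'$ outliers must be at most a constant $\gamma$ times that of the best $k'$ centers anywhere in the metric space. Exhaustive search gives $\gamma=2$, and [3, 13] give a constant $\gamma$ in polynomial time. Apart from calls to $\mathsf{solve}$, all our local computations take polynomial time.

### 3.1 Local Solutions

Suppose machine $i$ is allowed $k_i$ centers and the outlier budget is $z'$. An *allocation* gives each machine a set $C_i$ of at most $k_i$ centers and a number $z_i$ of outliers, with $\sum_iz_i\le z'$. Its cost is the $\ell$-norm of the vector of local costs. The next lemma follows the idea of exchanging cost curves from [8].

**Lemma 3.1.** *In $O(1)$ rounds and with $O(m\log(n\Delta)+\sum_ik_i)$ words, we can deterministically find an allocation whose cost is at most $2\gamma$ times the best possible.*

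*Proof.* For each level $\beta\in\{0,1,2,4,\dots\}$ up to $O(n\Delta)$, machine $i$ sends the least $z_i(\beta)$ for which $\mathsf{solve}(P_i,k_i,z_i(\beta))$ has cost at most $\beta$. By dynamic programming, the coordinator picks levels $(\beta_i)$ of least $\ell$-norm subject to $\sum_iz_i(\beta_i)\le z'$. It then collects the corresponding centers.

The cost of any output of $\mathsf{solve}$ is $0$ or at least $1$. So rounding such a cost up to a level at most doubles it. Running $\mathsf{solve}$ with the outlier numbers of a best allocation therefore yields feasible levels within a factor $2\gamma$ of its local costs. ∎

Apply the lemma with $k_i=k$ and $z'=z$. An optimum solution induces an allocation of cost $\mathrm{OPT}$, so this settles the case $K=mk$. From now on, $j\ge1$.

Next, each machine moves its local inliers to their nearest local centers, and reports the number of points at each center. The movement has $\ell$-norm at most $2\gamma\,\mathrm{OPT}$. It changes the cost of any solution by at most this amount, so it suffices to solve the moved instance. We may therefore assume the following.

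> $P=H\uplus Z$. The points of $H$ lie at a set $V$ of locations, at most $k$ per machine. The coordinator knows these locations and their weights (numbers of points). The set $Z=\biguplus_iZ_i$ of local outliers has at most $z$ points.

For the analysis, fix a set $C^*\subseteq P$ of at most $k$ centers with cost $\Lambda^*\le2\,\mathrm{OPT}$. Its *inliers* are the $n-z$ points closest to it, and $I_c$ is the set of inliers assigned to their nearest center $c\in C^*$. We break ties location by location, so at most one location holds both inliers and outliers.

### 3.2 Anchoring Points

We summarize points by distance classes, as in [7]. Give each point $p$ an *anchor* $\sigma(p)\in P$ and a *length* $\delta_p\ge d(p,\sigma(p))$. Replace $p$ by a new leaf, attached to $\sigma(p)$ by an edge of length $\delta_p$. Let $\tilde d$ be the resulting distance. Then $\tilde d\ge d$, and for every $x$ in the original space,

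$$\tilde d(p,x)\le2\delta_p+d(p,x).\tag{3}$$

To work with $\tilde d$, the coordinator only needs the number of points for each machine, anchor and length. If it chooses a leaf as a center, it asks the machine for the corresponding point. The true cost is then at most the cost under $\tilde d$.

### 3.3 The Main Algorithm

Let $u=\lceil j/k\rceil+1\le m$ and $y=\lfloor t/(6j|\mathbb L|)\rfloor$. Step 2 below is a multi-scale version of the procedure $\mathsf{aggregating}$ of [9].

**Algorithm 1:** $\mathsf{merge}$

1. *Coordinator.* Let $G$ consist of the $u$ machines with the smallest $|Z_i|$.
2. *Machine $i\in G$.* Set $U\gets Z_i$. For each $L\in\mathbb L$ in increasing order, repeat the following while some $p\in U$ has $|\mathrm{ball}_U(p,2L)|>y$: anchor this ball at $p$ with length $2L$, and remove it from $U$. Anchor any leftover points at one of them, with length $2\max\mathbb L$. Points of $H$ are their own anchors, with length $0$. Send the anchors, lengths and counts.
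3. *All parties.* The coordinator plays a single machine that holds the points of $G$ under $\tilde d$ and is allowed $uk-j$ centers. The other machines are allowed $k$ centers each. Apply Lemma 3.1 with budget $z+t$, and output the resulting centers.

The output has at most $(m-u)k+uk-j=K$ centers. Let $Z_G=\bigcup_{i\in G}Z_i$, so $|Z_G|\le uz/m$. Every anchor in $Z_i$ except the last accounts for at least $y+1\ge(j+t)/(12j|\mathbb L|)$ points. Hence the communication is $\tilde O(F_{\rm det})$.

Let $z_G^*$ be the number of outliers of $C^*$ on the machines of $G$.

**Lemma 3.2.** *Under $\tilde d$, the points of $G$ have a solution with at most $uk-j$ centers, at most $\max\{z_G^*,|Z_G|\}+t$ outliers, and cost at most $9\Lambda^*$.*

*Proof.* For $p\in I_c\cap Z_G$, let $L_p\le2d(p,c)$ be $d(p,c)$ rounded up to $\mathbb L$. Call $p$ *late* if it is still in $U$ after scale $L_p$. For a given machine, center and scale, the late points are within $2L_p$ of each other, so there are at most $y$ of them. An inlier that is not late has $\delta_p\le4d(p,c)$, and so $\tilde d(p,c)\le9d(p,c)$ by (3).

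This gives a solution $A$, with centers $C^*$, at most $z_G^*+uk|\mathbb L|y$ outliers, and cost at most $9\Lambda^*$. Note that $k\le uk-j$. If $j+2\ge k$, then $uk\le6j$, and $A$ suffices.

Otherwise $u=2$. Let $B$ be the solution that opens the at most $2k$ locations of $H$ on these two machines and discards $Z_G$. It has cost $0$. We interpolate between $A$ and $B$ in the manner of Jain and Vazirani [10].

For $c\in C^*$, let $B_c$ be the set of locations of $B$ whose nearest center in $C^*$ is $c$. For $v\in B_c$, let $o_v$ be the number of points of $H$ at $v$ that $A$ discards. Let $g_c$ be the number of points of $Z_G$ that $A$ serves from $c$. Starting from $B$, to *switch* $c$ is to open $c$ and close $B_c$, treating the affected points as $A$ does. This changes the number of centers by $1-|B_c|$ and the number of outliers by $\sum_{v\in B_c}o_v-g_c$. Switching every $c$ turns $B$ into $A$.

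Extend these changes linearly to fractional switches $x\in[0,1]^{C^*}$. Setting every $x_c$ to $\theta=(j+2)/k$ gives at most $2k-j-2$ centers. It gives at most

$$\max\{z_G^*,|Z_G|\}+2\theta k|\mathbb L|y\le\max\{z_G^*,|Z_G|\}+t$$

outliers. Now minimize the number of outliers subject to this bound on the number of centers. This linear program has one constraint besides the box, so it has an optimum with at most one fractional $x_c$.

For that $c$, open $c$ and close the $\lfloor x_c|B_c|\rfloor$ locations of $B_c$ with the smallest $o_v$. Compared with the fractional solution, this adds at most two centers and no outliers. Every served point either lies at an open location or is served as in $A$. So the cost is at most $9\Lambda^*$. ∎

If $z_G^*\ge|Z_G|$, let the machines outside $G$ use $C^*$ and its outliers. Otherwise, let them use their locations in $V$ and discard their sets $Z_i$. In either case Lemma 3.2 yields an allocation with at most $z+t$ outliers and cost $O(\Lambda^*)$. Step 3 finds one within a factor $2\gamma$ of this cost. This finishes the proof of Theorem 1.1.

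## 4 The Randomized Algorithm

We start from the instance $P=H\uplus Z$ of Section 3.1, and put $\tau=\ln(100n|\mathbb L|)$. We bound the expected communication. Stopping at $20$ times this bound gives a worst-case bound and adds at most $1/20$ to the failure probability.

### 4.1 Far from the Threshold

**Lemma 4.1.** *If $K\ge64k$, an $(O(1),K,t)$-solution can be found with probability $0.9$ in $O(1)$ rounds, with $\tilde O(mk+zk/(K+t))$ expected words.*

Let $g=t+K-32k\ge(K+t)/2$ and $\lambda=\min\{1,16k\tau/g\}$. Step 2 below is a variant of the greedy algorithm of [3].

**Algorithm 2:** $\mathsf{sample}$

1. *Machines.* Send each point of $Z$ independently with probability $\lambda$. For $B\subseteq P$, define $\mathrm{est}(B)$ as $|B\cap H|$ plus $1/\lambda$ times the number of samples in $B$.
2. *Coordinator.* The *candidates* are the samples and the locations in $V$. For each $L\in\mathbb L$, build $S_L$ by up to $97k$ picks. Each pick maximizes $\mathrm{est}(\mathrm{ball}(x,2L))$ among the candidates $x$ that are farther than $6L$ from all earlier picks at this scale. Stop early if there is no such candidate. Broadcast $S=\bigcup_LS_L$.
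3. *Machines.* Anchor each point at its nearest point of $S$, with length equal to that distance rounded up to $\mathbb L$. Send the counts.
4. *Coordinator.* Output $\mathsf{solve}(P,K,z+t)$, computed under $\tilde d$.

The expected communication is $O(\lambda z+mk|\mathbb L|^2)$.

A sum of independent Bernoulli variables with mean $\mu$ lies in $[\mu/2-\tau,\,2\mu+\tau]$ with probability at least $1-2e^{-\tau}$. Let $\eta=g/(16k)$. Then with probability at least $0.9$, every ball $B$ centered in $P$ with radius $L$ or $2L$, $L\in\mathbb L$, satisfies

$$|B|/2-\eta\le\mathrm{est}(B)\le2|B|+\eta.\tag{4}$$

**Claim 4.2.** *If (4) holds, some set of at most $32k$ points of $S$ has cost $O(\Lambda^*)$ with $z+g$ outliers.*

*Proof.* Discard every cluster whose size $M_c=|I_c|$ is at most $16\eta$. This loses at most $g$ points.

For each remaining cluster, let $\Lambda_c$ be its cost. Define $r_c=\Lambda^*$ if $\ell=\infty$, and otherwise

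$$r_c^\ell=\big(2\Lambda_c^\ell+(\Lambda^*)^\ell/k\big)/M_c.$$

The vector $(r_cM_c^{1/\ell})_c$ has $\ell$-norm at most $3\Lambda^*$. By Markov's inequality, at least $M_c/2$ points of $I_c$ are within $r_c$ of $c$. Also, at most $kM_c$ inliers are farther than $r_c$ from $C^*$. Choose $L_c\in\mathbb L$ with $L_c\le2r_c$ such that every distance in $P$ that is at most $r_c$ is at most $L_c$. (Take $L_c=0$ if $r_c<1$.)

If $d(c,S)\le7L_c$, serve $I_c$ from the point of $S$ nearest to $c$. This costs at most $\Lambda_c+14r_cM_c^{1/\ell}$.

Process the other clusters in increasing order of $M_c$. We replace each such $I_c$ by $M_c$ outliers of $C^*$. Write $L=L_c$. By (4), $\mathrm{est}(\mathrm{ball}(c,L))\ge M_c/4-\eta>0$, so this ball contains a candidate $x$. Since $d(x,S)>6L$, the candidate $x$ was eligible at every pick of $S_L$. Hence $S_L$ has $97k$ points, and each of their $2L$-balls has estimate at least $M_c/4-\eta$. By (4), each of these balls holds at least $M_c/8-\eta\ge M_c/16$ points.

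These balls are disjoint, and a ball of radius $L$ meets at most one of them. So at least $96k$ of them contain no point within $L$ of $C^*$. Call a point *unavailable* if it is an inlier or was used to replace an earlier cluster. These balls contain at most $2kM_c$ unavailable points in total. At most $64k$ of them contain $M_c/32$ or more unavailable points. So there are $32$ balls with at least $M_c/32$ available points each.

Open their centers and serve $M_c$ available points, at cost at most $4r_cM_c^{1/\ell}$. Over all clusters, we have opened at most $32k$ centers and served at least $n-z-g$ distinct points, at cost $O(\Lambda^*)$. ∎

For $x\in S$, (3) gives $\tilde d(p,x)\le5d(p,x)$. Take the solution of Claim 4.2 and open $K-32k$ of its outliers as centers, or all of them if there are fewer. This leaves at most $z+t$ outliers and has cost $O(\Lambda^*)$ under $\tilde d$. So Step 4 succeeds, which proves Lemma 4.1.

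### 4.2 Near the Threshold

**Lemma 4.3.** *If $1\le j\le mk/2^{13}$, an $(O(1),K,t)$-solution can be found with probability $0.9$ in $O(1)$ rounds, with $\tilde O(F_{\rm rand})$ expected words.*

If $|V|\le K$, output $V$. Otherwise let $D$ be the $9j$ lightest locations of $V$, let $w$ be the largest weight in $D$, and let $V'=V\setminus D$. If $jw\le z+t-|Z|$, output $V$ minus $j$ locations of $D$, which has cost $0$. So we may assume

$$w>t/j\qquad\text{and}\qquad z<|Z|+jw.\tag{5}$$

We try all guesses $\Lambda\in\{0,1,2,4,\dots\}$ up to $2n\Delta$ in parallel. For a guess $\Lambda$, put $L=\Lambda/(jw)^{1/\ell}$. The following exchange reduces all three objectives to a covering problem at this one radius.

**Claim 4.4.** *Suppose we have $\nu\le8j$ new centers, and at least $(j+\nu)w$ points of $Z$ are within $12L$ of $V'$ or of a new center. Add the new centers to $V$ and delete $j+\nu$ locations of $D$. The result has at most $K$ centers, and cost at most $108\Lambda$ with $z$ outliers.*

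*Proof.* The deleted locations hold at most $(j+\nu)w$ points of $H$. Discard these points, and serve $(j+\nu)w$ points of $Z$ instead. The cost is at most $12L(9jw)^{1/\ell}\le108\Lambda$. ∎

Let $q=\lceil16j/m\rceil\le8j$ and $\lambda=\min\{1,4096q\tau/(mkw)\}$.

**Algorithm 3:** $\mathsf{exchange}(\Lambda)$

1. *Coordinator.* If $\mathsf{solve}(H,K,0)$ has cost at most $\gamma\Lambda$ on $H$, return it, discarding $Z$. Otherwise broadcast $w$.
2. *Machine $i$.* Set $U_i\gets Z_i$. While some $p\in U_i$ has $|\mathrm{ball}_{U_i}(p,12L)|\ge2w$, record $p$ and remove this ball from $U_i$. Report the numbers of recorded and removed points.
3. *Coordinator.* If at least $2jw$ points were removed, collect $j$ recorded points (all of them if there are fewer) and return the solution of Claim 4.4. Otherwise let $U=\bigcup_iU_i$, and define
$$\mathrm{gain}(x)=|\mathrm{ball}_U(x,2L)|-w\cdot\mathbf 1[d(x,V')>2L].$$
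4. *Machines.* Send each point of $U$ independently with probability $\lambda$.
5. *Coordinator.* For each sample $x$, ask $\lceil2048\tau\rceil$ independent random machines $i$ for $|\mathrm{ball}_{U_i}(x,2L)|$. Estimate $|\mathrm{ball}_U(x,2L)|$ by $m$ times the average answer. Accept $x$ if its estimated gain is at least $3mw/32$.
6. *Coordinator.* Take a maximal set of accepted samples with pairwise distances greater than $4L$. If it has at least $q$ members, broadcast $q$ of them and obtain their exact gains. If these gains sum to at least $jw$, return the solution of Claim 4.4, whose new centers are those of the $q$ samples with $d(x,V')>2L$.

The hypothesis of Claim 4.4 holds in Step 3, since each recorded point accounts for at least $2w$ removed points. It holds in Step 6, since the $q$ balls are disjoint. So every returned solution has cost $O(\Lambda)$, whatever the coins. We output the solution of the smallest guess that returns one.

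The expected communication per guess is $O(mk+\lambda z\tau)$. By (5), $mkw\ge(K+t\cdot mk/j)/2$. Also $q\le16\lceil j/m\rceil$. So the total is $\tilde O(F_{\rm rand})$.

It remains to show that a guess $\Lambda\in[\Lambda^*,2\Lambda^*]$ returns a solution with probability $0.9$. Assume it reaches Step 4. By Step 2,

$$\text{every ball of radius $6L$ contains fewer than $2w$ points of each $U_i$.}\tag{6}$$

For $c\in C^*$, let $Q_c=I_c\cap\mathrm{ball}_U(c,L)$ and $g_c=|Q_c|-w\cdot\mathbf 1[d(c,V')>L]$. Call $c$ *good* if $g_c\ge mw/8$.

**Claim 4.5.** *There are at least $k/16$ good centers.*

*Proof.* Let $V_{\rm in}$ be the set of locations in $V'$ all of whose points in $H$ are inliers. Let $k_1$ be the number of centers of $C^*$ that serve them. If $|V_{\rm in}|\ge k_1+j$, replacing $V_{\rm in}$ by these centers gives at most $K$ centers with cost at most $\Lambda^*$ on $H$. Then Step 1 would have returned. So $|V_{\rm in}|<k_1+j$.

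Recall that $|V|>mk-j$, that $|D|=9j$, and that at most one location is split. So at least $mk-k_1-11j$ locations of $V'$ hold only outliers, and each has weight at least $w$. There are $z$ outliers in all. By (5), $Z$ therefore contains at least $(mk-k_1-12j)w$ inliers.

By the choice of $L$, at most $jw$ inliers are farther than $L$ from $C^*$. Step 2 removed fewer than $2jw$ points. Hence

$$\sum_c|Q_c|\ge(mk-k_1-15j)w.$$

Also, at most $j$ locations of $V_{\rm in}$ are farther than $L$ from $C^*$. So at least $k_1-j$ centers have $d(c,V')\le L$, and

$$\sum_cg_c\ge\big((m-1)k-16j\big)w\ge mkw/4.$$

The centers that are not good contribute at most $mkw/8$. By (6), each good center contributes at most $2mw$. The claim follows. ∎

Put $s=16(q-1)+1$. If $q=1$, then $s=1$. Otherwise $j/m>1/16$, and so $s\le272j/m\le k/16$. In either case there are at least $s$ good centers.

Split the good centers into $s$ groups, each of size at least $k/(32s)$. The disjoint sets $Q_c$ of one group hold at least $mkw/(256s)\ge mkw/(4096q)$ points. So they contain a sample, except with probability $e^{-\tau}$. By (6) and Hoeffding's inequality, each estimate in Step 5 has error at most $mw/32$, except with probability $2e^{-\tau}$. Since $s\le n$, all these events hold together with probability at least $0.9$. Assume they do.

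Then every accepted sample has gain at least $mw/16$. A sample $x\in Q_c$ with $c$ good has $\mathrm{gain}(x)\ge g_c\ge mw/8$, so it is accepted. It lies within $4L$ of some member $x'$ of the maximal set in Step 6, and hence $Q_c\subseteq\mathrm{ball}_U(x',6L)$.

By (6), one such ball contains at most $16$ of the good sets $Q_c$. At least $s>16(q-1)$ good sets were sampled, so the maximal set has at least $q$ members. Any $q$ of them have total gain at least $qmw/16\ge jw$. So Step 6 returns a solution, which proves Lemma 4.3.

### 4.3 Proof of the Upper Bound in Theorem 1.2

If $j=0$, use Lemma 3.1. If $1\le j\le mk/2^{13}$, use Lemma 4.3. Otherwise $j=\Theta(mk)$, and so $F_{\rm rand}=\Theta(mk+zk/(K+t))$. In this case use Lemma 4.1 if $K\ge64k$. If $K<64k$ and $t=0$, use Theorem 1.1, whose cost is $\tilde O(mk+z)=\tilde O(F_{\rm rand})$. ∎

## 5 Conclusion

We determined, up to logarithmic factors, the deterministic communication complexity of $O(1)$-approximate $(k,z)$-center/median/means for every number of extra outliers and every $k\le K\le mk$. We did the same for randomized algorithms when there are no extra outliers or $K\ge64k$. With exactly $z$ outliers, the cost grows linearly in $z$ for every $K<mk$.

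For $t>0$ and $K<64k$, our randomized lower bound still holds, but we have not shown that it is tight. We also did not optimize the approximation ratios. It would be interesting to know the best ratio that can be achieved within these communication bounds.

## Appendix A: Necessity of the $mk$ Term

We show that any randomized algorithm needs $b=\Omega(mk)$ bits, for all $K$, $z$ and $t$. This extends the bound of [5], using the symmetrization method of [14]. Since $b\ge m$, we may assume that $k$ is larger than a suitable constant.

Deciding whether $A\subseteq B$, for sets $A,B\subseteq[k-1]$ held by Alice and Bob, is equivalent to set disjointness. It needs $\Omega(k)$ bits with error $1/3$ [15]. By the minimax theorem, the same bound holds for deterministic protocols with error $1/3$ under some distribution $\nu$. Let $\nu_0$ be $\nu$ conditioned on $A\subseteq B$.

Using public coins, the players choose a uniform $i\in\{2,\dots,m\}$ and independent uniform values $y_a\in[10K]$ for $a\in[k-1]$. Alice plays machine $i$ with the set $A$. Bob plays the coordinator and all other machines. He gives $B$ to machine 1. He gives the rest independent sets drawn from $\nu_0$ conditioned on $B$, or empty sets if this law is undefined.

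Each machine holds $z+t+1$ points at location $(a,y_a)$ for each $a$ in its set. It is padded to $k(z+t+1)$ points with copies of one common extra location. There are at most $k$ locations, so $\mathrm{OPT}=0$, and a correct output contains every occupied location $(a,y_a)$.

The players simulate the algorithm. Bob answers "$A\not\subseteq B$" if the channel of machine $i$ would carry more than $10b/(m-1)$ bits, in which case they stop. He gives the same answer if the output contains $(a,y_a)$ for some $a\notin B$. Otherwise he answers "$A\subseteq B$".

If $A\not\subseteq B$, Bob errs with probability at most $1/3$. Under $\nu_0$, the sets of machines $2,\dots,m$ are independent and identically distributed given $B$, so the whole run is independent of $i$. By Markov's inequality, the limit is exceeded with probability at most $1/10$. The values $y_a$ with $a\notin B$ do not affect the run. So the output contains one of their locations with probability at most $K/(10K)=1/10$.

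The error under $\nu$ is therefore at most $1/3$. Fixing the coins gives $10b/(m-1)=\Omega(k)$, and hence $b=\Omega(mk)$. ∎
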